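# SHAPE CONSTRAINTS, CAPPED LIKELIHOODS, AND THE SAMPLE SIZE NEEDED FOR EMPIRICAL BAYES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koenker and Mizera (2014) studied two convex programs for empirical Bayes estimation of Gaussian means: maximum likelihood subject to monotonicity of the decision rule, and the Kiefer-Wolfowitz mixture estimator. We compare their multivariate versions when the dimension $d$ grows and there are $n=e^{\alpha d+o(d)}$ observations. For priors with iid coordinates of finite variance, we find the exact limit of the shape constrained rule and of its risk. For every such prior there is a range of $\alpha$, of length at least $(1-\log 2)/2$, in which this rule reduces the risk by a fixed fraction while the Kiefer-Wolfowitz rule merely returns the data. We then show, for arbitrary priors, that capping the Gaussian kernel in the mixture likelihood yields the Bayes risk asymptotically once $\log n$ exceeds the information typically carried by one observation by a fixed multiple of $d$, however small. Over priors on the ball of radius $\sqrt{\tau d}$, the limiting minimax regret per coordinate drops from $\tau/(1+\tau)$ to zero at $\alpha=\frac12\log(1+\tau)$, and the capped estimator attains this threshold.

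## 1. Introduction

Let $\mu_1,\dots,\mu_n$ be drawn independently from an unknown distribution $F$ on $\mathbb R^d$, and suppose that we observe $Y_i=\mu_i+Z_i$, where the $Z_i$ are independent standard Gaussian vectors. Write $\varphi$ and $\Phi$ for the standard Gaussian density and measure. The observations have density $g=\varphi*F$, and the Bayes rule under squared error loss is (Robbins, 1956)

$$\delta_F(y)=y+\frac{\nabla g(y)}{g(y)}.\tag{1}$$

This is the gradient of the convex function $\log(g/\varphi)$.

Koenker and Mizera (2014) consider two ways of estimating (1) by convex optimization. One maximizes the likelihood subject only to convexity of $\log(g/\varphi)$. The other, following Kiefer and Wolfowitz (1956) and Jiang and Zhang (2009), maximizes it over Gaussian mixtures. The mixture estimator wins in their univariate simulations, and the advantages they suggest for the shape constraint concern speed and misspecification. It is natural to infer that, when the mixture model is correct, imposing all of it is the better policy. We show that in high dimension this inference can be wrong by an exponential factor in sample size, and we determine how many observations the problem really requires.

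The existing risk bounds do not address these questions. The univariate theory is by now very detailed; see Han, Martínez León, and Qian (2026) and the references there. The multivariate results of Saha and Guntuboyina (2020) and Soloff, Guntuboyina, and Sen (2025) give nearly parametric rates for fixed $d$. They involve factors such as $C_d(\log n)^{d+1}/n$, however, and so are uninformative when $\log n$ is proportional to $d$.

That regime has been studied for kernel density estimation by Biroli and Mézard (2024), using the random energy model of Derrida (1981). Entropy criteria for memorization by diffusion models are given by Biroli, Bonnaire, de Bortoli, and Mézard (2024) and Hunt, Kamb, and Ganguli (2026), and are related to the approximation of channel outputs in Han and Verdú (1993). These papers treat explicit averages of kernels over a clean sample. Here only noisy observations are available, the estimator solves an optimization problem, and it is evaluated at the points to which it was fitted.

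Section 2 gives our main result, the exact limit of the shape constrained rule for priors with iid coordinates. Section 3 introduces the capped likelihood, bounds its regret for every prior, and proves a matching minimax lower bound over balls. Section 4 compares both procedures with the ordinary Kiefer-Wolfowitz rule. Proofs are in Appendix A.

For an array $u=(u_1,\dots,u_n)$ of vectors in $\mathbb R^d$ we put $\|u\|^2=(nd)^{-1}\sum_i|u_i|^2$. The risk of a rule is $R(\hat\delta)=\mathbb E\|\hat\delta-\mu\|^2$, so the naive rule $\hat\delta_i=Y_i$ has risk 1. The regret is

$$R(\hat\delta)-R(\delta_F)=\mathbb E\|\hat\delta-\delta_F(Y)\|^2.$$

Whenever a maximizer or subgradient is not unique, the results hold for any measurable choice.

## 2. The Shape Constrained Rule

In $d$ dimensions the shape constrained problem is

$$\max\Big\{\frac1n\sum_{i=1}^nK(Y_i)\ \Big|\ K:\mathbb R^d\to\mathbb R\text{ convex},\ \int e^K\,d\Phi\le1\Big\}.\tag{2}$$

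A solution $\hat K$ exists, and the estimate $\hat\delta^{SC}_i$ is a subgradient of $\hat K$ at $Y_i$.

In this section $F=H^{\otimes d}$, where $H$ is a fixed distribution on $\mathbb R$ with finite variance. Let $m\sim H$, let $Z,Z'$ be independent standard normal variables, and put $X=m+Z$. Denote by $\rho_*<1$ the Bayes risk for estimating $m$ from $X$. Two mutual informations will serve as thresholds:

$$I_1=I(m;X),\qquad I_2=I(X;X+Z').$$

The limit of (2) is described by a problem in two real variables. Let $\mathcal M$ be the set of joint laws $\pi$ of $(X,W)$ under which $X$ has the distribution just specified and $\mathbb E(W\mid X)=X$. Let $D(\pi)$ be the Kullback-Leibler divergence of the law of $W$ from $\Phi$, and let $I(\pi)$ be the mutual information of $X$ and $W$. For $0<\lambda\le1$, define

$$\pi_\lambda=\operatorname{argmin}\{D(\pi)+\lambda I(\pi)\mid\pi\in\mathcal M\}.\tag{3}$$

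Lemma 1 in the Appendix shows that $\pi_\lambda$ is well defined, and that $I(\pi_\lambda)$ varies continuously from $I_2$ at $\lambda=1$ to $\infty$ as $\lambda\downarrow0$. Given $\alpha>0$, take $\lambda=1$ if $\alpha\le I_2$. Otherwise choose $\lambda\in(0,1)$ with $I(\pi_\lambda)=\alpha$. With $q$ the density of $W$ under $\pi_\lambda$, put

$$b(x)=x+(1-\lambda)\,\mathbb E\Big(\frac{q'(W)}{q(W)}\ \Big|\ X=x\Big).\tag{4}$$

**Theorem 1.** *Let $F=H^{\otimes d}$, where $H$ has finite variance, and let $d\to\infty$ with $d^{-1}\log n\to\alpha\in(0,\infty)$. Then, with $b$ applied to each coordinate,*

$$\mathbb E\|\hat\delta^{SC}-b(Y)\|^2\to0,\qquad R(\hat\delta^{SC})\to\rho(\alpha):=\mathbb E(b(X)-m)^2.$$

*If $\alpha\le I_2$, then $b(x)=x$ and $\rho(\alpha)=1$. If $\alpha>I_2$, then*

$$\rho_*<\rho(\alpha)\le1-(1-\lambda^2)\int\frac{(q')^2}{q}<1.\tag{5}$$

**Remark 1.** Problem (3) is suggested by the dual in Theorem 1 of Koenker and Mizera (2014). That dual seeks the density nearest to $\varphi$ among those obtained by spreading out each observation without moving its mean. Suppose every coordinate is spread according to $\pi$. If $I(\pi)<\alpha$, the $n$ resulting clouds merge, and the divergence per coordinate should be $D(\pi)$. If $I(\pi)>\alpha$, they stay apart and cost a further $I(\pi)-\alpha$. One is led to minimize $D+(I-\alpha)_+$, and $\lambda$ is the associated multiplier.

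**Remark 2.** For $H=\mathcal N(0,\tau)$, $\tau\ge0$, everything is explicit. Put

$$v=\min\Big\{1,\frac{1+\tau}{e^{2\alpha}-1}\Big\}.$$

Then $W=X+\sqrt v\,Z'$, and

$$\lambda=\frac{v(\tau+v)}{1+\tau},\qquad b(x)=\frac{\tau+v}{1+\tau}\,x,\qquad\rho(\alpha)=\frac{\tau+v^2}{1+\tau}.\tag{6}$$

The limiting rule puts weight $v$ on the observation and $1-v$ on the Bayes estimate.

**Remark 3.** The estimator makes no use of the product structure, and it is equivariant under rotations. Exact independence is also unnecessary. The conclusion $\mathbb E\|\hat\delta^{SC}-b(Y)\|^2\to0$ persists if the rule is computed from any data $Y'$ with $\mathbb E\|Y'-Y\|^2\to0$. Thus (6) also gives the limiting risk for the uniform prior on the sphere of radius $\sqrt{\tau d}$.

## 3. Mixture Likelihoods With and Without a Cap

We now allow $F$ to be any distribution on $\mathbb R^d$. Put $\varphi_0=(2\pi)^{-d/2}$. A typical observation lies at distance about $\sqrt d$ from its own mean, where the Gaussian kernel is about $\varphi_0e^{-d/2}$. An atom placed on the observation itself receives the full value $\varphi_0$. The mixture likelihood therefore offers an exponentially large reward for fitting observations one at a time.

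To remove this reward, cap the kernel:

$$\varphi^{(r)}(z)=\min\{\varphi(z),\ \varphi_0e^{-r/2}\},\qquad 0\le r\le r_d:=\big(d-2\sqrt{d\log d}\big)_+.$$

Let $\hat F$ maximize $\sum_i\log\int\varphi^{(r)}(Y_i-\mu)\,dF'(\mu)$ over all distributions $F'$, and set

$$\hat\delta^{(r)}_i=\frac{\int\mu\,\varphi^{(r)}(Y_i-\mu)\,d\hat F(\mu)}{\int\varphi^{(r)}(Y_i-\mu)\,d\hat F(\mu)}.\tag{7}$$

The problem remains convex. In the discretized formulation of Koenker and Mizera (2014), one simply truncates the entries of the likelihood matrix. Taking $r=0$ gives the Kiefer-Wolfowitz rule $\hat\delta^{KW}$. We call the choice $r=r_d$ the capped rule, $\hat\delta^{CAP}$.

Performance is governed by the quantity

$$\mathcal I_F(y)=-\log g(y)-\tfrac d2\log(2\pi e),$$

whose expectation is the mutual information between $\mu_1$ and $Y_1$.

**Theorem 2.** *For each $A>0$ there is a constant $C$ such that, for all $d\ge2$, all $n\le e^{Ad}$, every prior $F$ on $\mathbb R^d$ and every $r\in[0,r_d]$,*

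$$R(\hat\delta^{(r)})-R(\delta_F)\le Cd^{-1/6}+C\,\mathbb P\Big\{\mathcal I_F(Y_1)>\log n-\frac{d-r}2-3\log d\Big\}^{1/2}.\tag{8}$$

*Without the cap one also has*

$$\mathbb E\|\hat\delta^{KW}-Y\|^2\le\frac{C\log d}d+C\,\mathbb P\Big\{\mathcal I_F(Y_1)<\log n-\frac d2+\log d\Big\}.\tag{9}$$

For the capped rule $(d-r)/2\le\sqrt{d\log d}$, so $\log n$ need only exceed the typical information by $o(d)$. Inequality (9) serves as the benchmark: the extra $d/2$ that appears in (8) when $r=0$ is really needed by the uncapped rule. The next result shows that the exponent achieved by the cap cannot be improved.

**Theorem 3.** *Fix $\tau>0$, let $\mathcal F_d$ be the set of priors supported on $\{|\mu|^2\le\tau d\}$, and let $d\to\infty$ with $d^{-1}\log n\to\alpha\in(0,\infty)$. With the infimum taken over all rules,*

$$\inf_{\hat\delta}\sup_{F\in\mathcal F_d}\big(R(\hat\delta)-R(\delta_F)\big)\longrightarrow\begin{cases}\tau/(1+\tau),&\alpha<\frac12\log(1+\tau),\\[2pt]0,&\alpha>\frac12\log(1+\tau).\end{cases}$$

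*In the second case the limit is attained by $\hat\delta^{CAP}$, which does not depend on $\tau$.*

The threshold is the capacity of the Gaussian channel, and the lower bound uses the random codes of Shannon (1949).

## 4. A Change in the Batting Order

For priors with iid coordinates the three rules can now be ranked.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$I_1<I_2\le I_1+\tfrac12\log2<I_1+\tfrac12.$$

*The risk of $\hat\delta^{CAP}$ tends to $\rho_*$ if $\alpha>I_1$. The risk of $\hat\delta^{KW}$ tends to $1$ if $\alpha<I_1+\frac12$, and to $\rho_*$ if $\alpha>I_1+\frac12$. In particular, for $I_2<\alpha<I_1+\frac12$,*

$$\rho_*=\lim R(\hat\delta^{CAP})<\lim R(\hat\delta^{SC})<\lim R(\hat\delta^{KW})=1.$$

To exponential order, then, the shape constrained rule starts to reduce the risk at a sample size smaller than that needed by the Kiefer-Wolfowitz rule by a factor of at least $(e/2)^{d/2}$. Once $\alpha>I_1+\frac12$ their order reverses, since $\rho(\alpha)>\rho_*$.

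For the prior $\mathcal N(0,\tau I)$ the capped, shape constrained and Kiefer-Wolfowitz thresholds occur at

$$n^{2/d}=1+\tau,\qquad n^{2/d}=2+\tau,\qquad n^{2/d}=e(1+\tau).$$

By (6), the shape constrained rule obtains the fraction $1-v^2$ of the possible reduction in risk. As the Kiefer-Wolfowitz threshold is approached, this fraction tends to at least $1-(e-1)^{-2}>0.66$, whatever the value of $\tau$. Table 1 illustrates the case $\tau=1$.

| $n^{2/d}$ | 2.5 | 3.5 | 4 | 5 | 6 | 9 |
|---|---|---|---|---|---|---|
| Kiefer-Wolfowitz | 1 | 1 | 1 | 1 | 0.5 | 0.5 |
| Shape constrained | 1 | 0.820 | 0.722 | 0.625 | 0.580 | 0.531 |
| Capped | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |

TABLE 1. Limiting risk under the standard Gaussian prior, computed from (6) and Corollary 1. The Bayes risk is 0.5.

## 5. Conclusion

A weaker constraint can give a better empirical Bayes rule even when the stronger one is correct. In high dimension this happens for every prior with iid coordinates of finite variance, over an exponentially wide range of sample sizes. The difficulty with the mixture likelihood lies in the peak of its kernel. After the peak is removed, the same convex program attains the optimal sample size exponent over balls.

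Theorem 2 holds for every prior, but we have found the limit of the shape constrained rule only for product priors and the perturbations of Remark 3. Its behavior under general dependence is open. Our results also concern exact optimizers. They make no claim about running time in high dimension, and we have not tried to optimize the rate $d^{-1/6}$.

## Appendix A

Write $\mathrm{KL}$ for Kullback-Leibler divergence and $G$ for the law of $X$. We use the entropy inequality $\int f\,dP\le\mathrm{KL}(P\|Q)+\log\int e^f dQ$, the weak lower semicontinuity of $\mathrm{KL}$, and the weak compactness of the sublevel sets of $\mathrm{KL}(\cdot\|Q)$. The first lemma follows the usual treatment of entropy projections (Csiszár, 1975).

**Lemma 1.** *The minimizer in (3) exists and is unique. The function $\lambda\mapsto I(\pi_\lambda)$ is continuous, equals $I_2$ at $1$, and tends to $\infty$ at $0$.*

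*Let $\kappa(w|x)$ be the conditional density of $W$ under $\pi_\lambda$, and put $K=\log(q/\varphi)$ and $\iota(x,w)=\log(\kappa(w|x)/q(w))$. Then $K$ has a smooth version with $K''>0$, and for some function $a$,*

$$K(w)+\lambda\iota(x,w)=\ell_x(w):=a(x)+b(x)(w-x),\tag{10}$$

$$e^{K(w)/\lambda}=\mathbb E\,e^{\ell_X(w)/\lambda}.\tag{11}$$

*Here $b$ is the function in (4). It is smooth and increasing. Moreover $J=\int(q')^2/q$ lies in $(0,1]$, and*

$$\mathbb E(b(X)-X)^2\le(1-\lambda)^2J,\qquad\mathbb E(1-b'(X))\ge(1-\lambda)J.\tag{12}$$

*Proof.* **Existence.** Since $D(\pi)+I(\pi)=\mathrm{KL}(\pi\|G\otimes\Phi)$, the objective equals

$$(1-\lambda)D(\pi)+\lambda\,\mathrm{KL}(\pi\|G\otimes\Phi).$$

It is strictly convex and lower semicontinuous, and it is finite at the law of $(X,X+\sqrt\epsilon Z')$. On a sublevel set of $D+I$, the entropy inequality bounds $\mathbb EW^2$, so the constraint $\mathbb E(W|X)=X$ passes to weak limits. This proves existence and uniqueness. Among laws with mean $x$, the nearest to $\Phi$ is $\mathcal N(x,1)$. Hence $\pi_1$ is the law of $(X,X+Z')$.

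**Dependence on $\lambda$.** If $\lambda_k\to\lambda>0$, compactness and semicontinuity show that $\pi_{\lambda_k}\to\pi_\lambda$ and that the optimal values converge. As $D$ and $I$ are separately lower semicontinuous, each of them converges.

Suppose $I(\pi_\lambda)$ stayed bounded along a sequence $\lambda\downarrow0$. There would be a limit $\pi_0\in\mathcal M$ with $I(\pi_0)<\infty$. Comparison with $W=X+\sqrt\epsilon Z'$, whose entropy is at least that of $X$, gives $D(\pi_0)\le\mathrm{KL}(G\|\Phi)+\epsilon/2$ for every $\epsilon>0$. On the other hand $K_0=\log(dG/d\Phi)$ is convex. If $Q_0$ is the law of $W$ under $\pi_0$, Jensen's inequality gives

$$D(\pi_0)=\mathrm{KL}(Q_0\|G)+\mathbb EK_0(W)\ge\mathrm{KL}(Q_0\|G)+\mathrm{KL}(G\|\Phi).$$

Thus $Q_0=G$, and $\mathbb E(W-X)^2=\mathbb EW^2-\mathbb EX^2=0$. This forces $I(\pi_0)=\infty$, a contradiction.

**Stationarity.** If $\kappa$ vanished on a set of $\pi_1$-measure $c>0$, replacing $\pi_\lambda$ by $(1-t)\pi_\lambda+t\pi_1$ would change the objective by at most $\lambda ct\log t+O(t)$, which is negative for small $t$. So $\kappa>0$ almost everywhere.

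The functions $K$ and $\iota$ are $\pi_\lambda$-integrable because $D$ and $I$ are finite. Put $f=K+\lambda\iota$. If $p(x,w)$ is bounded and $\mathbb E(p|X)=\mathbb E(pW|X)=0$, then $(1+tp)\pi_\lambda\in\mathcal M$ for small $|t|$, and differentiating the objective gives $\mathbb E(pf)=0$.

Let $\ell_x$ be the affine function for which $f-\ell_x$ has conditional integral zero over each of $\{w<0\}$ and $\{w\ge0\}$. This is a nonsingular linear system of order two. By the transposed system, there are $c_1(x),c_2(x)$ such that

$$p=\operatorname{sign}(f-\ell_x)-c_1(x)1_{\{w<0\}}-c_2(x)1_{\{w\ge0\}}$$

is conditionally orthogonal to $1$ and $W$. Then $\mathbb E(pf|X)=\mathbb E(|f-\ell_X|\mid X)$. Restricting to sets of $x$ on which $c_1,c_2$ are bounded shows that $f=\ell_x$ almost everywhere. This is (10), with $b(x)$ defined for now as the slope.

Since $\mathbb E\,\kappa(w|X)=q(w)$, equation (11) follows for almost every $w$. Its right side is a Laplace transform, finite almost everywhere and hence everywhere. It defines a smooth convex version of $K$, and $K''>0$ unless $b(X)$ is constant. But

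$$\kappa(w|x)\ \propto\ e^{b(x)w/\lambda}\,\varphi(w)\,e^{-(1-\lambda)K(w)/\lambda}\tag{13}$$

has mean $x$, so $b(X)$ is not constant. The family (13) is an exponential family with full support and at most Gaussian tails. Inverting its mean function shows that $b$ has a smooth version with $b'(x)=\lambda/\operatorname{Var}(W|X=x)$.

**The inequalities.** Put $s=q'/q$ and $V=-\log\kappa(\cdot|x)$. Then $V$ is convex, and

$$\lambda V'(w)=w-b(x)+(1-\lambda)s(w).$$

Integration by parts against $\kappa(\cdot|x)$ gives

$$\mathbb E(V'|x)=0,\qquad\mathbb E((W-x)V'|x)=1,\qquad\mathbb E(V'^2|x)\le\mathbb E(V''|x),$$

where the last inequality holds because the boundary terms are nonpositive. The first identity is (4), and the first part of (12) follows by Jensen's inequality. The other two relations and Cauchy-Schwarz give

$$b'(x)\le\lambda\,\mathbb E(V''|x)=1+(1-\lambda)\mathbb E(s'(W)|x).$$

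Finally, $(s'+s^2)q=q''$ and $1+s'=K''>0$. Since $q$ is positive and integrable, there are intervals increasing to $\mathbb R$ with $q'\ge0$ at the left endpoint and $q'\le0$ at the right. Integrating over them gives $\mathbb E(1+s'(W))+J\le1$. Hence $J\le1$ and $\mathbb Es'(W)\le-J$, which completes (12). Also $J>0$, as $q$ is not constant. ∎

*Proof.* [Theorem 1] **Existence and a moment bound.** Any feasible function in (2) may be replaced by the maximum of its supporting functions $a_i+\langle b_i,w-Y_i\rangle$ at the observations. Integrating each of these separately gives

$$a_i+\tfrac12|b_i-Y_i|^2\le\tfrac12|Y_i|^2.$$

The feasible parameters with $\sum a_i\ge0$ therefore form a nonempty bounded set, which is closed by Fatou's lemma. So $\hat K$ exists.

Put $\hat g=\varphi e^{\hat K}$ and abbreviate $\hat\delta^{SC}$ to $\hat\delta$. Sums of log-convex functions are log-convex, so $(1-t)\hat g+t\hat g(\cdot+\theta)$ corresponds to a feasible point of (2). Differentiating at $t=0$, and then using the subgradient inequality,

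$$1\ge\frac1n\sum_i\frac{\hat g(Y_i+\theta)}{\hat g(Y_i)}\ge\frac1n\sum_i e^{\langle\theta,\hat\delta_i-Y_i\rangle-|\theta|^2/2}.$$

Taking $\theta$ to be plus or minus a coordinate vector yields

$$\frac1{nd}\sum_{i,j}\cosh(\hat\delta_{ij}-Y_{ij})\le e^{1/2}.\tag{14}$$

Now write $D=D(\pi_\lambda)$ and $I=I(\pi_\lambda)$. The choice of $\lambda$ ensures that

$$U:=D+\lambda(I-\alpha)=D+(I-\alpha)_+.$$

Let $K_d,\iota_d$ denote the sums of $K,\iota$ over $d$ coordinates, and let $q_d,\kappa_d$ denote the corresponding products of $q,\kappa$.

**A lower bound on the optimum.** Put $L_i(w)=\sum_j\ell_{Y_{ij}}(w_j)-\lambda\log n$ and $\tilde K=\max_iL_i$. We use the fractional moment bound familiar from the random energy model. By Jensen's inequality and (11),

$$\mathbb E\,e^{\tilde K(w)}\le\Big(\mathbb E\sum_ie^{L_i(w)/\lambda}\Big)^\lambda=e^{K_d(w)}.$$

Thus $\mathbb E\int e^{\tilde K}d\Phi\le1$. The function $\tilde K-\log\int e^{\tilde K}d\Phi$ is feasible in (2), and $\mathbb Ea(X)=D+\lambda I$ by (10). Consequently

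$$\mathbb E\,\frac1n\sum_i\hat K(Y_i)\ge\mathbb EL_1(Y_1)=dU+o(d).\tag{15}$$

**A perturbed upper bound.** To identify the slopes $\hat\delta_i$, we perturb the clouds of Remark 1 in directions that depend on the fitted rule.

Because $K''>0$, the functions $1$, $w$ and $\iota(x,w)$ are linearly independent on $[-1,1]$. Project $w$ on the span of the other two in $L^2([-1,1],\kappa(\cdot|x))$. Rescale the residual to have supremum norm one, extend it by zero, and call the result $p_x$. Then

$$\int p_x\kappa=0,\qquad\int p_x\,\iota\,\kappa=0,\qquad c(x):=\int p_x\,w\,\kappa\in(0,1],$$

the integrals being over $w$ at fixed $x$.

Fix $\epsilon\in(0,1)$ and put $\sigma_{ij}=\operatorname{sign}(\hat\delta_{ij}-b(Y_{ij}))$. Define the densities

$$Q_i(w)=\kappa_d(w|Y_i),\qquad Q_i'(w)=Q_i(w)\prod_j\big(1+\epsilon\sigma_{ij}\,p_{Y_{ij}}(w_j)\big),$$

and let $Q,Q'$ be their averages over $i$. The mean of $Q_i'$ is $Y_i+h_i$, where $h_{ij}=\epsilon\sigma_{ij}c(Y_{ij})$. Bounding each coordinate's divergence by its $\chi^2$ divergence gives $\mathrm{KL}(Q_i'\|Q_i)\le\epsilon^2d$. By the subgradient and entropy inequalities,

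$$\frac1n\sum_i\big(\hat K(Y_i)+\langle\hat\delta_i,h_i\rangle\big)\le\int\hat K\,Q'\le\mathrm{KL}(Q'\|\Phi)=\mathrm{KL}(Q'\|Q)+\int K_d\,Q'+\int Q'\log\frac Q{q_d}.\tag{16}$$

The first term on the right is at most $\epsilon^2d$, by convexity. For the second, (10) and the orthogonality of $p_x$ give

$$\int K_d\,Q_i'=\int K_d\,Q_i+\langle b(Y_i),h_i\rangle,\qquad\mathbb E\int K_d\,Q_i=dD.$$

For the third, put $S_i=n^{-1}\sum_{k\ne i}Q_k/q_d$. Then

$$\log\frac{Q(w)}{q_d(w)}\le\big(\iota_d(Y_i,w)-\log n\big)_++\log(1+S_i(w)).$$

Since the $Q_k$ are independent with mean $q_d$, we have $\mathbb E\int S_iQ_i\le1$. The entropy inequality therefore gives

$$\mathbb E\int Q_i'\log(1+S_i)\le\epsilon^2d+\mathbb E\log\int(1+S_i)Q_i\le\epsilon^2d+\log2.$$

Given the data, draw $W$ from $Q_i'$. The variables $\iota(Y_{ij},W_j)$ are conditionally independent, and their means are the unperturbed values $\bar\iota(Y_{ij})$, where $\bar\iota(x)=\mathbb E(\iota|X=x)$. Each $W_j$ has density at most $2\kappa(\cdot|Y_{ij})$. Truncation at a level $M$ gives

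$$\mathbb E\Big|\iota_d(Y_i,W)-\sum_j\bar\iota(Y_{ij})\Big|\le M\sqrt d+4d\,\mathbb E_{\pi_\lambda}\big(|\iota|1_{\{|\iota|>M\}}\big).$$

With $M=d^{1/4}$ this is $o(d)$. The law of large numbers gives $\mathbb E|\sum_j\bar\iota(Y_{ij})-dI|=o(d)$. The third term in (16) thus has expectation at most $d(I-\alpha)_++\epsilon^2d+o(d)$.

**Convergence.** Take expectations in (16), subtract (15), and divide by $\epsilon d$:

$$\limsup\ \mathbb E\,\frac1{nd}\sum_{i,j}c(Y_{ij})\,|\hat\delta_{ij}-b(Y_{ij})|\le2\epsilon.$$

Here $\epsilon$ is arbitrary, $c$ is positive, and every $Y_{ij}$ has law $G$. So $\hat\delta_{ij}-b(Y_{ij})\to0$ in probability when $(i,j)$ is chosen uniformly. Its square is uniformly integrable by (12) and (14). This proves convergence of the rule, and hence of its risk.

**The risk bounds.** By the identity of Stein (1981), the scalar rule $X+t(b(X)-X)$ has risk

$$1+t^2\,\mathbb E(b(X)-X)^2-2t\,\mathbb E(1-b'(X)).$$

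At $t=1$, (12) bounds this by $1-(1-\lambda^2)J$. If $\lambda<1$, the derivative at $t=1$ is at most $-2\lambda(1-\lambda)J<0$, so $b$ is not the Bayes rule. This proves (5). If $\lambda=1$, (4) gives $b(x)=x$. ∎

*Proof.* [Remarks 2 and 3] For the law proposed in Remark 2, the coefficient of $w^2$ in $K+\lambda\iota$ vanishes at the stated $\lambda$, and the coefficient of $w$ is $\lambda x/v$. So (10) holds. By the entropy inequality, every $\pi\in\mathcal M$ then has $D(\pi)+\lambda I(\pi)\ge\mathbb Ea(X)$, with equality for the proposed law. Its mutual information is $\frac12\log((1+\tau+v)/v)$, which equals $\alpha$ when $v<1$. This gives (6).

For Remark 3, let $\hat K',\hat\delta'$ be computed from $Y'$, and put $\ell_i'(w)=\hat K'(Y_i')+\langle\hat\delta_i',w-Y_i'\rangle$. Optimality of $\hat K'$ and convexity of $\hat K$ give

$$\sum_i\ell_i'(Y_i)\ge\sum_i\hat K(Y_i)+\sum_i\langle\hat\delta_i-\hat\delta_i',Y_i'-Y_i\rangle.$$

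By (14) for both data sets, the last sum has expectation $o(nd)$. Hence (15) holds with $\ell_i'(Y_i)$ in place of $\hat K(Y_i)$. Since $\ell_i'\le\hat K'$, so does (16), with $\hat\delta',\hat K'$ in place of $\hat\delta,\hat K$. The rest of the argument is unchanged. ∎

The proof of Theorem 2 rests on the fact that two Gaussian mixtures in high dimension have nearly the same Bayes rule, on average, where their densities are comparable. The computation is the one behind de Bruijn's identity, applied to a bounded divergence.

**Lemma 2.** *For any priors $F,F'$ on $\mathbb R^d$, let $g=\varphi*F$, $\tilde g=\varphi*F'$ and $L=\tilde g/g$. Then*

$$\int\frac{L^2}{(1+L)^3}\,|\delta_{F'}-\delta_F|^2\,g\le\sqrt{2d}.$$

*Proof.* Direct differentiation gives

$$\Delta\frac{g\tilde g}{g+\tilde g}=\frac{\Delta\tilde g+L^2\Delta g}{(1+L)^2}-\frac{2g|\nabla L|^2}{(1+L)^3}.$$

Integrate against a smooth cutoff $\chi(y/t)$ and let $t\to\infty$. The left side tends to zero, because $g\tilde g/(g+\tilde g)$ is integrable. Both $\int|\Delta g|$ and $\int|\Delta\tilde g|$ are at most

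$$\int|\Delta\varphi|=\mathbb E\big||Z_1|^2-d\big|\le\sqrt{2d}.$$

It remains to note that $\nabla L=L(\delta_{F'}-\delta_F)$. ∎

**Lemma 3.** *Let $n\le e^{Ad}$. Suppose $f_\mu(y)\in\mathbb R^k$, with $k\le d+1$, is $C_0$-Lipschitz in $\mu\in\mathbb R^d$ and satisfies $|f_\mu(y)|\le e^{C_0d-|y-\mu|^2/4}$. Let the $\varepsilon_i$ be independent and uniform on $\{-1,1\}^k$. Then, with $C=C(A,C_0)$,*

$$\mathbb E_\varepsilon\sup_\mu\Big|\sum_i\langle\varepsilon_i,f_\mu(Y_i)\rangle\Big|\le Cd\,\sup_\mu\Big(\sum_i|f_\mu(Y_i)|^2\Big)^{1/2}+\frac Cd.\tag{17}$$

*If also $k=1$ and $0\le f_\mu\le\beta$, then*

$$\mathbb E\sup_\mu\sum_if_\mu(Y_i)\le2\sup_\mu n\,\mathbb Ef_\mu(Y_1)+C(d^2\beta+1).\tag{18}$$

*Proof.* If $\mu$ is farther than $C\sqrt d$ from every observation, the sum in (17) is at most $1/d$. The remaining $\mu$ lie in $n$ balls, which have a $1/(nd^2)$-net of size at most $e^{Cd^2}$. Moving $\mu$ to the net changes the sum by at most $C/d$. The maximal inequality for finitely many sub-Gaussian variables now gives (17).

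Let $S$ be the left side of (18). Symmetrization and (17) give $S\le\sup_\mu n\mathbb Ef_\mu(Y_1)+Cd\sqrt{\beta S}+C$, which implies (18). ∎

*Proof.* [Theorem 2] Constants below depend only on $A$.

**Preliminaries.** Projecting $\mu$ on the convex hull of the data decreases none of the kernel values, so $\hat F$ exists by compactness. Put $\hat g=\varphi^{(r)}*\hat F$, $c_r=\varphi_0e^{-r/2}$ and $u=\varphi^{(r)}/c_r\le1$. Moving mass toward a point $\mu$ gives the usual optimality condition (Lindsay, 1983):

$$\frac1n\sum_i\frac{\varphi^{(r)}(Y_i-\mu)}{\hat g(Y_i)}\le1\quad\text{for all }\mu.\tag{19}$$

In particular $\hat g(Y_i)\ge c_r/n$. As in Jiang and Zhang (2009), Jensen's inequality bounds the size of the correction in terms of the density:

$$|\hat\delta_i^{(r)}-Y_i|^2\le2\log\frac{\varphi_0}{\hat g(Y_i)}\le r+2\log n\le Cd.\tag{20}$$

Let $T=\{y:ng(y)\ge d^3c_r\}$. The event in (8) is $\{Y_1\notin T\}$. The same use of Jensen's inequality gives $|\delta_F(y)-y|^2\le Cd$ on $T$. Hence, for a constant $B$,

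$$e_i:=|\hat\delta_i^{(r)}-\delta_F(Y_i)|/\sqrt d\le B\quad\text{whenever }Y_i\in T.$$

The bound $\mathbb P(\chi^2_d\le d-2\sqrt{dx})\le e^{-x}$ of Laurent and Massart (2000) gives

$$\int(\varphi-\varphi^{(r)})\le1/d.\tag{21}$$

Put $\omega(y)=1_T(y)c_r/(ng(y))\le d^{-3}$. Applying (18) to $\omega(y)u(y-\mu)$ yields

$$\mathbb E\sup_\mu\sum_i\omega(Y_i)u(Y_i-\mu)\le C.\tag{22}$$

**Lemma 2 at the sample points.** For a prior $F'$, define a vector in $\mathbb R\times\mathbb R^d$ by

$$\xi_{F'}(y)=\frac{1_T(y)}{g(y)}\int\varphi^{(r)}(y-\mu)\Big(1,\frac{\mu-\delta_F(y)}{\sqrt d}\Big)\,dF'(\mu).$$

The function

$$\psi(L,V)=\frac{\min\{|V|,B(1+|L|)\}^2}{(1+|L|)^3}$$

is $C$-Lipschitz and vanishes at the origin. Replacing $\varphi^{(r)}$ by $\varphi$ changes $\xi_{F'}(Y_1)$ by at most $C/d$ in expected norm. This follows from (21), because the kernels differ only when $|y-\mu|^2\le d$. Lemma 2 therefore gives

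$$\sup_{F'}\mathbb E\,\psi(\xi_{F'}(Y_1))\le Cd^{-1/2}.\tag{23}$$

We use the vector contraction inequality of Maurer (2016): for a $C$-Lipschitz function $\psi$ and a countable family of vector arrays $(x_i)$,

$$\mathbb E\sup\sum_i\eta_i\psi(x_i)\le\sqrt2\,C\ \mathbb E\sup\sum_i\langle\varepsilon_i,x_i\rangle,$$

where the $\eta_i$ and all coordinates of the $\varepsilon_i$ are independent random signs. A countable weakly dense set of priors suffices here. Since $\xi_{F'}$ is linear in $F'$, the supremum on the right reduces to point masses. After symmetrization we obtain

$$\mathbb E\sup_{F'}\Big(\frac1n\sum_i\psi(\xi_{F'}(Y_i))-\mathbb E\psi(\xi_{F'}(Y_1))\Big)\le C\,\mathbb E\sup_\mu\sum_i\langle\varepsilon_i,f_\mu(Y_i)\rangle,$$

where $f_\mu(y)=\omega(y)u(y-\mu)\big(1,(\mu-\delta_F(y))/\sqrt d\big)$.

This function meets the conditions of Lemma 3. Since $u(z)(1+|z|^2/d)\le C$, it satisfies $|f_\mu(y)|^2\le Cd^{-3}\omega(y)u(y-\mu)$. By (17) and (22), the last display is at most $Cd^{-1/2}$. Combining this with (23), taking $F'=\hat F$, and writing $L_i=\hat g(Y_i)/g(Y_i)$, we find

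$$\mathbb E\,\frac1n\sum_i1_T(Y_i)\,e_i^2\,\frac{L_i^2}{(1+L_i)^3}\le Cd^{-1/2}.\tag{24}$$

**Removing the weights.** Let $M\ge1$. By (22), $\mathbb E\,n^{-1}\sum_i1_T(Y_i)L_i\le C$. So the expected fraction of indices with $Y_i\in T$ and $L_i>M$ is at most $C/M$.

Put $g_r=\varphi^{(r)}*F$. Integrating (19) against $F$ gives $n^{-1}\sum_ig_r(Y_i)/\hat g(Y_i)\le1$, while (21) gives $\mathbb P(g_r(Y_1)<g(Y_1)/2)\le2/d$. So the expected fraction with $L_i<1/M$ is at most $2/M+2/d$.

For $L_i\in[1/M,M]$, the weight in (24) is at least $1/(8M^2)$. Taking $M=d^{1/6}$ yields

$$\mathbb E\,\frac1n\sum_i1_T(Y_i)e_i^2\le C\big(M^2d^{-1/2}+M^{-1}+d^{-1}\big)\le Cd^{-1/6}.$$

Outside $T$, use (20), the bound $\mathbb E|\delta_F(Y_1)-Y_1|^4\le\mathbb E|Z_1|^4\le3d^2$, and Cauchy-Schwarz. These observations contribute at most $C\,\mathbb P(Y_1\notin T)^{1/2}$, which proves (8).

**The uncapped rule.** Let $r=0$, $T'=\{y:ng(y)\le\varphi_0/d\}$ and $t=4\log d$. Define

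$$f_\mu(y)=1_{T'}(y)\,\big(|y-\mu|^2-t\big)_+\,e^{-|y-\mu|^2/2}.$$

Then $0\le f_\mu\le d^{-2}$ and $n\mathbb Ef_\mu(Y_1)\le d^{-1}\int|z|^2\varphi(z)\,dz=1$. Jensen's inequality in (7), together with $n\hat g(Y_i)\ge\varphi_0$, gives

$$\frac1n\sum_i1_{T'}(Y_i)\,|\hat\delta_i^{KW}-Y_i|^2\le t+\int\sum_if_\mu(Y_i)\,d\hat F(\mu).$$

By (18) the expectation is at most $4\log d+C$. Using (20) outside $T'$ proves (9). ∎

*Proof.* [Theorem 3] Suppose first that $\alpha>\frac12\log(1+\tau)$. Choose $\eta>0$ and $\beta$ with $\frac12\log(1+\tau+\eta)<\beta<\alpha$. Uniformly over $\mathcal F_d$, the observation $Y_1$ lies with probability tending to one in the ball $|y|^2\le(1+\tau+\eta)d$. This ball has volume at most $(2\pi e(1+\tau+\eta))^{d/2}$. Therefore

$$\mathbb P\{\mathcal I_F(Y_1)>\beta d\}\le o(1)+e^{-\beta d}(1+\tau+\eta)^{d/2}\to0$$

uniformly, and (8) shows that the regret of $\hat\delta^{CAP}$ tends to zero.

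Now suppose that $\alpha<\frac12\log(1+\tau)$. The rule $\tau Y_i/(1+\tau)$ has risk at most $\tau/(1+\tau)$, which gives the upper bound. For the lower bound, choose $\tau'<\tau$ and $\beta$ with $\alpha<\beta<\frac12\log(1+\tau')$. Let $\Gamma$ be $\mathcal N(0,\tau'I)$ conditioned on $|\mu|^2\le\tau d$. The excluded set has exponentially small probability, and $\delta_\Gamma$ takes values in the ball. Evaluating $\delta_\Gamma$ under the unconditioned Gaussian prior shows that the Bayes risk of $\Gamma$ is at least $\tau'/(1+\tau')-o(1)$.

Let $F$ be the empirical distribution of $N=\lceil e^{\beta d}\rceil$ independent draws from $\Gamma$. With probability at least $1-n/N$, observation $i$ comes from an atom selected by no other observation. Conditionally on this event, and averaging over the atoms, $(\mu_i,Y_i)$ is independent of the other observations and $\mu_i\sim\Gamma$. Every rule therefore has average risk at least $\tau'/(1+\tau')-o(1)$.

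An oracle who knows $F$ can report an atom within distance $\sqrt{(1+\eta)d}$ of $Y_i$, or zero if there is none. With probability tending to one, the true atom qualifies and $|Y_i|^2\ge(1+\tau'-\eta)d$. Given such a $Y_i$, Markov's inequality shows that, for large $d$, any specified other atom $\nu$ qualifies with probability at most

$$e^{(1+\eta)d/2}\,\mathbb E_\nu e^{-|Y_i-\nu|^2/2}\le2e^{\eta d}(1+\tau')^{-d/2}.$$

For small $\eta$ this is $o(1/N)$. The oracle's loss per coordinate is at most $4\tau$, so the average of $R(\delta_F)$ tends to zero. Letting $\tau'\uparrow\tau$ completes the proof. ∎

*Proof.* [Corollary 1] Writing the informations as differences of entropies gives

$$I_2-I_1=I(Z';X+Z')>0,\qquad I_2=I(m;X+Z')+\tfrac12\log2\le I_1+\tfrac12\log2,$$

the last step by data processing. For $F=H^{\otimes d}$, the law of large numbers gives $\mathcal I_F(Y_1)/d\to I_1$ in probability. The assertions now follow from Theorem 1, from (8) with $r=r_d$ and $r=0$, and from (9). ∎
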